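# Triangulated Formations with Time-Varying Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance-based formation control steers a group of agents toward prescribed mutual distances. On triangulated Laman graphs, Chen, Belabbas and Başar showed that generic monotone gradient laws succeed from almost every initial condition, however unequal the strengths of the links. We determine how far this result extends when the link gains vary in time. Every such planar formation tolerates some positive relative variation of its gains, and three agents tolerate any variation between positive bounds. With four or more agents, however, there is no uniform margin. On every triangulated Laman graph with at least four vertices, and for every $\varepsilon>0$, we construct target distances and link weights for which a periodic gain variation of relative size at most $\varepsilon$, on three links, traps an open set of initial conditions away from all target configurations. This happens although the time-averaged system, and every system obtained by freezing the gains, converges almost globally.

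## I. Introduction

Gradient laws built from inter-agent distances stabilize infinitesimally rigid formations locally [3]. Their global behavior is harder to control, because they also have equilibria at which the distances are wrong. Early global results concerned three agents [4]. Chen, Belabbas and Başar [1], [2] obtained one for arbitrarily many. If the graph is a triangulated Laman graph, the interactions are monotone and prevent collisions of neighbors, and the potential is an equivariant Morse function, then almost every trajectory converges to a target configuration.

Their theorem puts no restriction on the relative strengths of the links. It is therefore natural to expect that the strengths may also drift in time, at least slightly. Such a drift changes neither the target configurations nor the sign of any interaction, and the system remains a gradient system at each instant. The contribution of this paper is to show that, beyond three agents, no tolerance to such drift holds across the class, even when the graph is fixed.

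The model is as follows. Let $G=(V,E)$ be an undirected graph on $N$ vertices, let $V_i$ be the set of neighbors of $i$, and let $x_i\in\mathbb R^2$ be the position of agent $i$. An edge $e=(i,j)$ has length $d_e=|x_i-x_j|$ and **target distance** $\bar d_e$. The agents obey
$$
\dot x_i=\sum_{j\in V_i}k_{ij}(t)\,u_{ij}(d_{ij},\bar d_{ij})\,(x_j-x_i),\tag{1}
$$
where the **gains** $k_{ij}=k_{ji}$ are measurable functions of time. The system of [1], [2] is the case $k_{ij}\equiv1$.

Earlier negative results rely on an asymmetry between the two ends of a link. Directed sensing can produce stable undesired equilibria with four agents [5], and limit cycles have been observed numerically in that setting [7]. Disagreement about a target distance makes a formation move persistently in a slightly distorted shape [6]. In our examples the two ends of every link agree at all times, and the error does not become small with $\varepsilon$.

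The idea of stabilizing an equilibrium by oscillation is that of Kapitza's pendulum [8] and of vibrational control [9], [10]; see [11] for an overdamped pendulum. Those results do not apply directly, since we may only change the strength of an existing link, and only by a small fraction. Indeed, we prove that for a fixed formation a sufficiently small variation stabilizes no undesired motion. The new step is to use one of the agents as an amplifier.

The paper is organized as follows. Section II defines the gain margin and collects the facts about equilibria and averaging that we need. Section III states and proves the main theorem. Section IV concludes, and two technical proofs are placed in the Appendix.

## II. Preliminary Results

### A. The control laws and the gain margin

A **triangulated Laman graph** is built from a single edge by repeatedly joining a new vertex to both ends of an existing edge. Each step creates exactly one 3-cycle. Let $P_G\subset\mathbb R^{2N}$ be the set of configurations $p=(x_i)_{i\in V}$ in which adjacent agents have distinct positions.

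Write $F_e(d):=d\,u_e(d,\bar d_e)$ for the force in edge $e$. As in [1], we assume:

- **C1.** $F_e$ is continuously differentiable on $(0,\infty)$, $F_e'>0$, and $F_e(\bar d_e)=0$.
- **C2.** $\int_0^1F_e(r)\,dr=-\infty$.

In particular, $F_e(d)\to-\infty$ as $d\to0$. The **standard law with weight $c_e>0$** is
$$
u_e(d,\bar d_e)=c_e\left(1-\bar d_e^{\,2}/d^2\right).\tag{2}
$$
For $c_e=1$ this is the example given in [1].

A **triangulated formation** consists of a triangulated Laman graph with $N\ge3$, laws satisfying C1 and C2, and target distances satisfying the strict triangle inequalities on every 3-cycle. We make no Morse assumption. A **target configuration** is one with $d_e=\bar d_e$ for all $e$.

An **$\varepsilon$-ripple** is a choice of gains with $|k_e(t)-1|\le\varepsilon$ for all $e$ and $t$. A formation **tolerates** $\varepsilon$ if, for each $\varepsilon$-ripple, almost every initial condition gives a solution of (1) that exists for all $t\geq 0$ and satisfies $d_e(t)\to\bar d_e$ for all $e$. The **gain margin** $\varepsilon^*$ of the formation is the supremum of the numbers $\varepsilon\in[0,1)$ that it tolerates.

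### B. The potential function and its equilibria

Put $\Phi_e(p):=\int_{\bar d_e}^{d_e}F_e(r)\,dr$ and $\Phi:=\sum_e\Phi_e$. Then (1) reads $\dot p=-\sum_ek_e(t)\nabla\Phi_e(p)$.

This equation commutes with rotations and translations, so it descends to the **shape space** $Q:=P_G/SE(2)$. Fixing the position of one agent and the direction of one edge identifies $Q$ with an open subset of $\mathbb R^{2N-3}$. By C1 and C2, the sublevel sets of $\Phi$ in $Q$ are compact. By an **equilibrium** we mean a critical point of $\Phi$. It is **undesired** if it is not a target configuration.

A 3-cycle $\Delta=\{i,j,k\}$ is **flat** at $p$ if its agents are collinear, say with $x_j$ between $x_i$ and $x_k$. Let $\omega^\Delta\in\mathbb R^E$ equal $1$ on its two short sides, $-1$ on its long side, and $0$ elsewhere. Then
$$
\omega^\Delta\cdot d=0,\qquad \omega^\Delta\cdot\bar d>0,\qquad \sum_e\omega^\Delta_e\,\nabla d_e=0 .
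$$
Let $n$ be a unit normal to the line of $\Delta$. Define the **bending vector** $w_\Delta\in\mathbb R^{2N}$ by
$$
w_\Delta\cdot\nu=\sqrt{\frac{d_{ij}d_{jk}}{d_{ik}}}\left(\frac{n\cdot(\nu_j-\nu_i)}{d_{ij}}-\frac{n\cdot(\nu_k-\nu_j)}{d_{jk}}\right).
$$
A vector $\nu\in\mathbb R^{2N}$ is a **flex** if $\nabla d_e\cdot\nu=0$ for all $e$. The infinitesimal rotations and translations are the **trivial** flexes. They are orthogonal to every $w_\Delta$.

The next two lemmas put the analysis of equilibria in [1] into the form we need. They use the usual splitting of a Hessian into stiffness and stress terms [12].

**Lemma 1.** *Let $G$ be a triangulated Laman graph, let $p\in P_G$, and let $\mathcal D$ be the set of 3-cycles that are flat at $p$.*

1. *If $\sum_ef_e\nabla d_e=0$, then $f$ is a linear combination of the vectors $\omega^\Delta$, $\Delta\in\mathcal D$.*
2. *The map $\nu\mapsto(w_\Delta\cdot\nu)_{\Delta\in\mathcal D}$ sends the flexes onto $\mathbb R^{\mathcal D}$, and its kernel consists of the trivial flexes.*

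*Proof.* Both statements hold for a single edge. Let $v$ be the last vertex added, and let $\Delta$ be its 3-cycle.

If $\Delta$ is not flat, the two edges at $v$ have independent directions. Then $f$ vanishes on them, and each flex of $G-v$ extends uniquely to $G$.

If $\Delta$ is flat, subtracting a multiple of $\omega^\Delta$ makes $f$ vanish on the edges at $v$. Each flex of $G-v$ again extends to $G$. The component of $\nu_v$ along the line is determined, while the normal component is free and gives $w_\Delta\cdot\nu$ any prescribed value.

In both cases the claims follow by induction. ∎

**Lemma 2.** *At an equilibrium of a triangulated formation, $F:=(F_e(d_e))_{e\in E}$ has the form $\sum_{\Delta\in\mathcal D}\lambda_\Delta\omega^\Delta$, and the Hessian of $\Phi$ is*
$$
H=A+\sum_{\Delta\in\mathcal D}\lambda_\Delta w_\Delta w_\Delta^\top,\qquad A:=\sum_eF_e'(d_e)\,\nabla d_e\nabla d_e^\top .\tag{3}
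$$
*If the equilibrium is undesired, then some $\lambda_\Delta$ is negative and $H$ has a negative eigenvalue. There are finitely many equilibria in $Q$.*

*Proof.* The form of $F$ follows from Lemma 1. Next, $H=A+\sum_eF_e\nabla^2d_e$. For an edge $e=(i,j)$ with unit normal $n$, we have $\nu^\top\nabla^2d_e\,\nu=(n\cdot(\nu_i-\nu_j))^2/d_e$. The identity
$$
\frac{y^2}{a}+\frac{z^2}{b}-\frac{(y+z)^2}{a+b}=\frac{ab}{a+b}\Big(\frac ya-\frac zb\Big)^2
$$
then gives $\sum_e\omega_e^\Delta\nabla^2d_e=w_\Delta w_\Delta^\top$, which proves (3).

At an undesired equilibrium,
$$
0<F\cdot(d-\bar d)=-\sum_\Delta\lambda_\Delta\,\omega^\Delta\cdot\bar d,
$$
so some $\lambda_\Delta<0$. By Lemma 1 there is a flex $\nu$ with $w_\Delta\cdot\nu=1$ that is orthogonal to the other bending vectors. It satisfies $\nu^\top H\nu=\lambda_\Delta<0$.

Finally, suppose two equilibria have the same set of vectors $\omega^\Delta$. Their forces and lengths satisfy $(F-\tilde F)\cdot(d-\tilde d)=0$, so $d=\tilde d$ by C1. There are finitely many such sets, and each $d$ corresponds to at most $2^{N-2}$ points of $Q$. ∎

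### C. An averaging lemma

We write $\langle\cdot\rangle$ for the mean over one period. A periodic solution is **exponentially stable** if the derivative of the period map along it has spectral radius less than one.

In expansions in a small parameter $\ell$, the symbols $O$ and $o$ apply to a function together with its first derivatives in the state variables, uniformly on compact sets. The next lemma combines standard averaging and singular perturbation arguments [13]. Its proof is in the Appendix.

**Lemma 3.** *Let $K>0$, and consider the $T$-periodic system*
$$
y'=\ell\,[\,Y(\tau,y)+\sigma Z(\tau,y)+o(1)\,],\qquad \ell\sigma'=-K\sigma+h(\tau,y)+o(1),
$$
*where $\sigma$ is scalar and $Y,Z,h$ are smooth. Suppose $\bar Y:=\langle Y+hZ/K\rangle$ has a zero $y^*$ at which its Jacobian is Hurwitz. Then for all small $\ell>0$ there is an exponentially stable $T$-periodic solution. Along it, $\sigma$ stays bounded and $y\to y^*$ uniformly as $\ell\to0$.*

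## III. Gain Margins, The Pendulum Agent and The Averaged System

### A. Gain Margins

The main result is the following.

**Theorem 4.** *Let $G$ be a triangulated Laman graph with $N\ge3$ vertices.*

1. *Every triangulated formation on $G$ has $\varepsilon^*>0$.*
2. *If $N=3$, then $\varepsilon^*=1$. More precisely, if the gains stay between two positive constants, then $d_e(t)\to\bar d_e$ for all $e$ from every non-collinear initial condition. This holds even if $k_{ij}\ne k_{ji}$.*
3. *If $N\ge4$, then for every $\varepsilon\in(0,1)$ there are a triangulated formation on $G$ with laws of the form (2), and a smooth periodic $\varepsilon$-ripple, for which (1) has an exponentially stable periodic solution in $Q$ that meets no target configuration. Every gain has mean one, and only the gains of one 3-cycle vary. In particular, the infimum of $\varepsilon^*$ over the formations on $G$ is zero.*

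By part 1, the formation in part 3 has to depend on $\varepsilon$. Part 1 also shows that this formation converges almost globally if its gains are frozen at any instant, or replaced by their means. The attracting solution persists under small $C^1$ perturbations of the laws, so a genericity assumption cannot exclude it.

### B. The Pendulum Agent

Part 3 rests on a construction that turns a saddle into an attractor by adding one agent.

**Proposition 5.** *Let $p^*$ be an equilibrium of a triangulated formation on a graph $G'$, with exactly one flat 3-cycle $\Delta=\{1,2,3\}$. Let $H$ be the Hessian at $p^*$, and let $\mathbf b$ be a unit displacement of agent 1 alone, normal to the line of $\Delta$. Assume that*
$$
\mathbf b^\top H\mathbf b\le0.\tag{4}
$$
*Join a new agent $0$ to agents $1$ and $2$, with $\bar d_{01}=\ell$ and $\bar d_{02}=\bar d_{12}$, and fix $\varepsilon\in(0,1)$.*

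*Then for all small $\ell>0$ there are weights for the law (2) on the two new edges, and a smooth periodic $\varepsilon$-ripple, for which (1) has an exponentially stable periodic solution in $Q$. The gains have mean one and equal one off $\Delta$. Along this solution, the shape of the agents of $G'$ tends uniformly to that of $p^*$ as $\ell\to0$.*

If $G'$ is a triangle, (4) follows from Lemma 2. Thus every collinear equilibrium of every three-agent formation can be stabilized in this way.

The mechanism is the following. The short edge $(0,1)$ acts as a pendulum attached to agent 1. One component of the ripple shakes agent 1 along the line of $\Delta$. Because the pendulum is short, a small ripple swings it widely. A second component, synchronized with the swing, couples the pendulum to the bending of $\Delta$. The bending acts on the pendulum mostly during one phase of the swing, and the pendulum acts back mostly during another. We give the ripple opposite signs in these two phases. The result is a negative feedback that straightens $\Delta$.

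The proof occupies this subsection and the next. Throughout it, $\Phi$ denotes the potential of $G'$.

*Notation.* By Lemma 2,
$$
H=A+\lambda ww^\top,\qquad \lambda<0,\quad w:=w_\Delta .
$$
The three edges of $\Delta$ are in equilibrium by themselves. Their potential has Hessian $H_\Delta=A_\Delta+\lambda ww^\top$, where $A_\Delta$ is their contribution to $A$. Fix a flex $\nu^*$ with $w\cdot\nu^*=1$. Then
$$
H\nu^*=H_\Delta\nu^*=\lambda w.\tag{5}
$$
If $H\nu=0$, then (5) gives $w\cdot\nu=0$, and hence $A\nu=0$. By Lemma 1, the kernel of $H$ is therefore the space of trivial flexes. The positive semidefinite matrix $A+|\lambda|ww^\top$ has the same kernel.

Take the line of $\Delta$ to be horizontal. Let $\mathbf a$ and $\mathbf b$ be the horizontal and vertical unit displacements of agent 1. Let $\mathbf j$ be $\mathbf a$ minus the horizontal unit displacement of agent 2. Since $\mathbf j=\pm\nabla d_{12}$, it is orthogonal to all flexes. System (1) is invariant under reflections, so we may orient the two axes so that
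$$
-\nabla\Phi_{12}(p^*)=|\lambda|\,\mathbf j,\qquad \mathbf a^\top H\mathbf b\ge0.\tag{6}
$$
Put $w_1:=w\cdot\mathbf b\neq0$. Since $A_\Delta\mathbf b=0$,
$$
\mathbf z:=H_\Delta\mathbf b=\lambda w_1w.\tag{7}
$$

*The waveforms.* We use two smooth $T$-periodic functions $s(\tau)$ and $\psi(\tau)$, each of which changes sign under a shift by $T/2$. They depend on a large parameter $L$.

The function $s$ rests in turn at $L,\,2L,\,-L,\,-2L$, for the same length of time at each value. It passes between these values slowly enough that $|s'|\le\varepsilon|\lambda|/2$. Set $\psi:=\Psi(s)$, where $\Psi$ is smooth and odd, with
$$
|\Psi|\le\varepsilon/2,\qquad \Psi(L)=-\varepsilon/2,\qquad \Psi(2L)=\varepsilon/2 .
$$
Every odd function of $s$ has mean zero. So does $s'$ times any continuous function of $s$.

Keep the transitions fixed and let the resting time grow. The mean of any continuous function of $s$ then tends to its average over the four resting values. For each $L$ we take the resting time so long that, as $L\to\infty$,
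$$
\begin{aligned}
\langle\operatorname{sech}s\rangle&\sim e^{-L}, & m_0&:=\langle\operatorname{sech}^2s\rangle\sim2e^{-2L},\\
m_1:=-\langle\psi\operatorname{sech}s\tanh s\rangle&\sim\tfrac\varepsilon2e^{-L},\qquad & m_2&:=\langle\psi\sinh s\rangle\sim\tfrac\varepsilon8e^{2L}.
\end{aligned}\tag{8}
$$

*The gains and weights.* With $\tau=t/\ell$, define
$$
k_{13}=k_{23}=1+\psi(\tau),\qquad k_{12}=1+\psi(\tau)+s'(\tau)/|\lambda|,
$$
and let all other gains equal one. This is an $\varepsilon$-ripple with mean one. Give the new edges the weights
$$
c_{01}=\frac K{4\ell^2},\qquad c_{02}=\frac{\ell\mu}{|d^*_{12}-\bar d_{12}^{\,2}/d^*_{12}|},
$$
where $d^*$ denotes the lengths in $p^*$. The denominator is nonzero because edge $(1,2)$ carries a nonzero force at $p^*$. The constants $\mu,K>0$ will be chosen as functions of $L$. We then fix $L$, and only afterwards let $\ell\to0$.

*The coordinates.* Let $q:=x_1-x_0$. Let $X$ be the configuration of $G'$ with $x_1$ replaced by $(x_0+x_1)/2$. Let $M$ be the diagonal matrix equal to $2$ on the coordinates of agent 1 and to $1$ elsewhere. The $M$-weighted centroid of $X$ is conserved. We place it, and that of $p^*$, at the origin.

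Let $\mathcal S$ be the $M$-orthogonal complement of the trivial flexes of $p^*$, and let $\Pi$ be the $M$-orthogonal projection onto $\mathcal S$. Note that $M^{-1}f\in\mathcal S$ whenever $f$ is orthogonal to the trivial flexes. In a suitably rotated frame we can write
$$
X=p^*+\ell\xi,\quad\xi\in\mathcal S,\qquad q=\ell(1+\ell\sigma)\,(\tanh\chi,\operatorname{sech}\chi).
$$
The variables $(\xi,\chi,\sigma)$ are local coordinates on $Q$. The agents of $G'$ are at $p^*+\ell\zeta$, where
$$
\zeta=\xi+\tfrac12(\mathbf a\tanh\chi+\mathbf b\operatorname{sech}\chi)+O(\ell).
$$

*The equations of motion.* The edges of $G'$ exert the forces
$$
f=s'\,\mathbf j-\ell H(\tau)\zeta+o(\ell),\qquad H(\tau):=H+\psi H_\Delta+\frac{s'}{|\lambda|}\nabla^2\Phi_{12}(p^*).
$$
Edge $(0,2)$ has the same target as edge $(1,2)$, and the same length and direction up to $O(\ell)$. By (6), its force on agent 0 is therefore $\ell\mu(1,0)+O(\ell^2)$. Edge $(0,1)$ does not affect $X$, and $2F_{01}(|q|)=K\sigma+O(\ell)$. Hence, apart from the rotation of the frame,
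$$
M\dot X=f+\ell\mu\mathbf j+O(\ell^2),\qquad 
\dot q=f_1-\ell\mu(1,0)-(K\sigma+O(\ell))\frac q{|q|}+O(\ell^2),
$$
where $f_1\in\mathbb R^2$ is the component of $f$ at agent 1.

The condition $\xi\in\mathcal S$ determines the angular velocity of the frame. Writing $\perp$ for rotation by a right angle, it equals
$$
\frac{(p^*)^\perp\cdot\big(f+\ell\mu\mathbf j+O(\ell^2)\big)}{(p^*)^\top MX}=O(\ell),
$$
because $(p^*)^\perp\cdot\mathbf j=0$. The rotation thus changes $\Pi\dot X$ and $\dot q$ by $O(\ell^2)$ only.

Now take the inner product of $\dot q$ with $q/|q|$ and with $(1,-\sinh\chi)$. These products equal $\ell\sigma'$ and $(1+\ell\sigma)\chi'$, where a prime denotes $d/d\tau$. The second vector is orthogonal to $q$. Put
$$
\eta:=\xi-sM^{-1}\mathbf j,\qquad \beta:=\chi-s,\qquad \mathbf r:=\mathbf a-\mathbf b\sinh(s+\beta),
$$
$$
\zeta_0:=sM^{-1}\mathbf j+\tfrac12\big(\mathbf a\tanh(s+\beta)+\mathbf b\operatorname{sech}(s+\beta)\big).
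$$
We obtain
$$
\begin{aligned}
\eta'&=\ell\,\big[\Pi M^{-1}\big(\mu\mathbf j-H(\tau)(\eta+\zeta_0)\big)+o(1)\big],\\
\beta'&=-\ell\,\big[\sigma s'+\mathbf r^\top H(\tau)(\eta+\zeta_0)+\mu+o(1)\big],\\
\ell\sigma'&=-K\sigma+s'\tanh(s+\beta)+o(1).
\end{aligned}\tag{9}
$$
This has the form required by Lemma 3, with $y=(\eta,\beta)$.

### C. The Averaged System

The last term of $H(\tau)$ contributes $s'$ times a function of $s$, so it averages to zero. Write
$$
\mathbf g:=(H+\psi H_\Delta)(\eta+\zeta_0).
$$
Both $\mathbf g$ and $\mathbf j$ are orthogonal to the trivial flexes, so $\Pi$ can be dropped. The averaged system on $\mathcal S\times\mathbb R$ is
$$
M\dot\eta=\mu\mathbf j-\langle\mathbf g\rangle,\qquad
\dot\beta=-\frac{\langle s'^2\tanh(s+\beta)\rangle}K-\langle\mathbf r\cdot\mathbf g\rangle-\mu.\tag{10}
$$
We choose $\mu$ to create an equilibrium of (10), and then $K$ to make it stable.

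**Lemma 6.** *For all large $L$ there are $\mu>0$ and $\eta^*\in\mathcal S$ such that $(\eta^*,0)$ is an equilibrium of (10) for every $K>0$.*

*Proof.* Set $\beta=0$. Since $\langle\psi\rangle=0$ and $M^{-1}H$ is invertible on $\mathcal S$, for each $\mu$ there is a unique $\eta^*\in\mathcal S$ with
$$
\langle\mathbf g\rangle=\mu\mathbf j.\tag{11}
$$
Let $\rho:=\operatorname{sech}s-\langle\operatorname{sech}s\rangle$, and decompose
$$
\eta^*+\zeta_0=\tilde\eta+\big(sM^{-1}\mathbf j+\tfrac12\mathbf a\tanh s\big)+\tfrac12\rho\,\mathbf b .
$$
Here $\tilde\eta$ is constant. The middle term is horizontal and odd in $s$. The last term is even in $s$ and has mean zero.

The vector $w$ has only vertical components. By (5),
$$
\nu^*\cdot\mathbf g=\lambda(1+\psi)\big(w\cdot\tilde\eta+\tfrac12w_1\rho\big).
$$
The mean of this expression vanishes by (11). Hence $w\cdot\tilde\eta=0$.

The entry of $H$ that couples the vertical coordinate of agent 1 to the horizontal coordinate of agent 2 is zero, because edge $(1,2)$ is horizontal. Together with (7), this gives
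$$
\mathbf b\cdot\mathbf g=\mathbf b^\top H\tilde\eta+\tfrac12(\mathbf a^\top H\mathbf b)(s+\tanh s)+\tfrac12(\mathbf b^\top H\mathbf b)\rho+\tfrac12\lambda w_1^2\psi\rho.\tag{12}
$$
The left side has mean zero by (11), and so do the last three terms. Thus $\mathbf b^\top H\tilde\eta=0$.

We also have $\langle\mathbf a\cdot\mathbf g\rangle=\mu$ by (11), and $\langle s'^2\tanh s\rangle=0$ by the half-period symmetry. The condition $\dot\beta=0$ therefore reads $2\mu=\langle(\mathbf b\cdot\mathbf g)\sinh s\rangle$. By (12), this is
$$
4\mu=(\mathbf a^\top H\mathbf b)\,\langle(s+\tanh s)\sinh s\rangle+|\lambda|w_1^2\big(m_2\langle\operatorname{sech}s\rangle-\langle\psi\tanh s\rangle\big).
$$
The right side involves neither $\mu$ nor $K$, and we take this equation as the definition of $\mu$. Its first term is nonnegative by (6). Its second term tends to $+\infty$ by (8). So $\mu>0$ for large $L$. ∎

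**Lemma 7.** *For all large $L$ there is $K>0$ for which the Jacobian of (10) at $(\eta^*,0)$ is Hurwitz.*

*Proof.* At $\beta=0$ we have $\partial_\beta\zeta_0=\frac12\mathbf r\operatorname{sech}^2s$ and $\partial_\beta\mathbf r=-\mathbf b\cosh s$. After discarding the terms that are odd in $s$, the linearization is
$$
\begin{aligned}
M\,\delta\dot\eta&=-H\,\delta\eta-\tfrac12(m_0H\mathbf a+m_1\mathbf z)\,\delta\beta,\\
\delta\dot\beta&=(m_2\mathbf z-H\mathbf a)\cdot\delta\eta-\gamma\,\delta\beta .
\end{aligned}\tag{13}
$$
Here $\gamma=\gamma_0+\langle s'^2\operatorname{sech}^2s\rangle/K$, and by (12),
$$
\gamma_0=\tfrac12(\mathbf b^\top H\mathbf b)\big(\langle\cosh s\rangle\langle\operatorname{sech}s\rangle-1\big)+\tfrac12\big\langle\mathbf r^\top(H+\psi H_\Delta)\mathbf r\,\operatorname{sech}^2s\big\rangle .
$$
The first term of $\gamma_0$ is nonpositive, by (4) and the Cauchy–Schwarz inequality. Since $|\mathbf r|=\cosh s$, the second is at most $\gamma_1:=(\|H\|+\|H_\Delta\|)/2$, which does not depend on $L$. As $s$ is not constant, every value $\gamma>\gamma_1$ is attained by some $K>0$.

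Put $\kappa:=2/(|\lambda|w_1^2)$. By (8), $m_1m_2\to\infty$. So for large $L$ we can choose $K$ such that
$$
\gamma=\frac{m_1m_2}{2\kappa}.
$$
In the variable $\hat\beta:=\gamma\,\delta\beta/m_2$, system (13) has the matrix
$$
J=\begin{pmatrix}-M^{-1}H&-\kappa M^{-1}\mathbf z_1\\ \gamma\,\mathbf z_2^\top&-\gamma\end{pmatrix},\qquad
\mathbf z_1:=\mathbf z+\frac{m_0}{m_1}H\mathbf a,\quad \mathbf z_2:=\mathbf z-\frac1{m_2}H\mathbf a .
$$
As $L\to\infty$, we have $\gamma\to\infty$ and $\mathbf z_1,\mathbf z_2\to\mathbf z$. Divide the last row of $xI-J$ by $\gamma$, pass to the limit, and take a Schur complement. This gives, coefficient by coefficient,
$$
\gamma^{-1}\det(xI-J)\longrightarrow{\det}_{\mathcal S}\big(xI+M^{-1}(H+\kappa\mathbf z\mathbf z^\top)\big).
$$
By (7) and the choice of $\kappa$,
$$
H+\kappa\mathbf z\mathbf z^\top=A+|\lambda|\,ww^\top .
$$
This is $H$ with the sign of its bending term reversed, and it is positive definite on $\mathcal S$. Hence $\dim\mathcal S$ eigenvalues of $J$ converge to negative numbers. The trace of $J$ shows that the remaining eigenvalue is $-\gamma+O(1)$. So $J$ is Hurwitz for large $L$. ∎

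*Proof of Proposition 5.* Fix $L$, $\mu$ and $K$ as in Lemmas 6 and 7, and apply Lemma 3 to (9). For small $\ell$ we obtain an exponentially stable periodic solution. Along it, $\zeta$ is bounded independently of $\ell$. The agents of $G'$ therefore stay within $O(\ell)$ of $p^*$, up to a rigid motion. ∎

### D. Proof of The Main Theorem

*Proof of part 3.* Call the last vertex in a construction of $G$ vertex $0$, and call its neighbors $1$ and $2$. The graph $G':=G-0$ has at least three vertices, so edge $(1,2)$ lies in a 3-cycle $\Delta=\{1,2,3\}$ of $G'$.

Build a configuration $p^*\in P_{G'}$ along the construction of $G'$. Place the vertex that creates $\Delta$ on the line through its two earlier neighbors, and place every other new vertex off the corresponding line. Then $\Delta$ is the only flat 3-cycle of $p^*$.

Let $d^*$ be the edge lengths of $p^*$, and set $\bar d:=d^*+\delta\omega^\Delta$. For small $\delta>0$, these targets satisfy all the strict triangle inequalities. On each edge of $\Delta$, the error $d_e^*-\bar d_e$ has the sign of $-\omega_e^\Delta$. We can therefore choose the weights on $\Delta$ so that $F_e(d_e^*)=-\omega_e^\Delta$. All other edges carry no force, so $p^*$ is an equilibrium with $\lambda=-1$. By (3),
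$$
\mathbf b^\top H\mathbf b=-w_1^2+\sum_{e\notin\Delta}2c_e(\nabla d_e\cdot\mathbf b)^2,
$$
which is negative if the remaining weights are small.

Proposition 5 now applies. The new 3-cycle has targets $(\ell,\bar d_{12},\bar d_{12})$, which satisfy the strict triangle inequalities for small $\ell$. Along the periodic solution, each edge of $\Delta$ misses its target by $\delta+O(\ell)$. The solution attracts a nonempty open set, so $\varepsilon^*\le\varepsilon$. ∎

For part 1 we need the following estimate, proved in the Appendix.

**Lemma 8.** *For a triangulated formation, let $W\subset Q$ be an open set containing all undesired equilibria. Then there is $\alpha>0$ such that $|\nabla\Phi|\ge\alpha|F|$ outside $W$.*

*Proof of part 1.* By Lemma 2 there are finitely many undesired equilibria $p_j\in Q$. We first show that almost no solution stays near one of them, by the usual cone argument [14].

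The linearization at $p_j$ of the system with unit gains is induced by $-H$. In suitable linear coordinates $(y,z)$ it is diagonal, with eigenvalues at least $\theta>0$ on $y$ and at most $0$ on $z$. By Lemma 2, $\dim y\ge1$. Choose disjoint closed balls $B_j$ centered at the $p_j$, containing no other equilibrium. If the balls and $\varepsilon$ are small, the vector field differs on $B_j$ from this linear one by a map with Lipschitz constant at most $\theta/8$, at all times.

For two solutions in $B_j$ whose difference satisfies $|\delta y|>|\delta z|$, we then have
$$
\frac d{dt}\big(|\delta y|-|\delta z|\big)\ge\frac\theta2\big(|\delta y|-|\delta z|\big).
$$
So they cannot both remain in $B_j$. The states at an integer time $n$ whose solutions remain in $B_j$ thus lie on a Lipschitz graph over $z$, which is a null set. The time-$n$ map is locally bi-Lipschitz. Taking the union over $n$ and $j$, almost no initial condition gives a solution that eventually stays in one of the balls.

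Next take open balls $W_j\subset\frac12B_j$ about the $p_j$, with union $W$. We have $|\dot p+\nabla\Phi|\le\varepsilon\sqrt{2|E|}\,|F|$. By Lemma 8, if $\varepsilon$ is small in terms of $W$, then
$$
\dot\Phi\le-\tfrac12|\nabla\Phi|^2\le-\tfrac12\alpha^2|F|^2\quad\text{outside }W.\tag{14}
$$
On $B_j\setminus\frac12B_j$ the speed is bounded above and $|\nabla\Phi|$ is bounded below. Crossing this shell therefore lowers $\Phi$ by at least some $\delta_0>0$ that does not depend on $W$.

Choose $\delta_1>0$ so that $2\delta_1$ is less than $\delta_0$ and less than every gap between distinct critical values of $\Phi$. Choose the $W_j$ so that $|\Phi-\Phi(p_j)|<\delta_1$ on their closures. By (14), each set $\{\Phi\le\Phi(p_j)-\delta_1\}$ is forward invariant. So is every sufficiently high sublevel set, which shows that solutions exist for all time.

A solution that visits $W_j$ and then leaves $B_j$ drops below the level $\Phi(p_j)-\delta_1$, and never returns to $W_j$. Hence almost every solution eventually avoids $W$. For such a solution, (14) and the compactness of the sublevel sets give $\Phi\to0$. ∎

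*Proof of part 2.* For an edge $e=(i,j)$ put $f_{i,e}:=k_{ij}F_e(d_e)$. Let $\theta_i$ be the angle of the triangle at $i$, and let $e'$ be the other edge at $i$. The term $f_{i,e}$ contributes $-f_{i,e}$ to $\dot d_e$ and $-f_{i,e}\cos\theta_i$ to $\dot d_{e'}$. So $U:=\sum_e|d_e-\bar d_e|$ satisfies, for almost every $t$,
$$
\dot U\le-\sum_e\sum_{i\in e}|f_{i,e}|\,(1-|\cos\theta_i|).\tag{15}
$$
In particular, the lengths are bounded above.

The perimeter does not decrease while it is below $\min_e\bar d_e$, so it is bounded away from zero. If one side is very short, the other two are therefore bounded away from zero, and their forces are bounded. Since $F_e(d)\to-\infty$ as $d\to0$, the short side then grows. Thus the solution exists for all time and stays in a compact subset of $Q$.

The triangle never becomes flat. Indeed, the vector of horizontal coordinates, the vector of vertical coordinates and $(1,1,1)$ solve the same linear differential equation with bounded coefficients, so they remain independent.

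Suppose $U$ has a positive limit. Then $\max|f_{i,e}|$ is bounded away from zero. Each $1-|\cos\theta_i|$ is at least a constant times the squared area of the triangle. By (15) the squared area is integrable, and being Lipschitz, it tends to zero.

From some time on, the same side is therefore the longest. Let $\omega_e=-1$ on that side and $\omega_e=1$ on the other two. Then $\omega\cdot d$ is positive and tends to zero. At late times we also have $\omega_e\omega_{e'}\cos\theta_i=-|\cos\theta_i|\le-\frac12$.

Put $y_e:=\omega_e(\bar d_e-d_e)$ and $g_{i,e}:=-\omega_ef_{i,e}$. These two quantities have the same sign. The term $g_{i,e}$ contributes $-g_{i,e}$ to $\dot y_e$ and $g_{i,e}|\cos\theta_i|$ to $\dot y_{e'}$. No term therefore increases
$$
U_-:=\sum_e\max(-y_e,0).
$$
Since $\sum_ey_e\to\omega\cdot\bar d>0$, at each late time some $y_e$ exceeds a fixed positive constant. That edge meets both others, so it decreases $U_-$ at a rate bounded away from zero whenever $U_->0$. Hence $U_-$ vanishes from some time on. From then on all $g_{i,e}\ge0$, and
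$$
\frac d{dt}(\omega\cdot d)=\sum_e\sum_{i\in e}g_{i,e}\,(1-|\cos\theta_i|)\ge0 .
$$
This is impossible for a positive function that tends to zero. So $U\to0$. ∎

The unequal weights in part 3 can be removed if the links take turns, as they do when agents share a ranging channel.

**Corollary 9.** *Let $G$ be a triangulated Laman graph with $N\ge4$, and let every edge use the law (2) with weight one. There are target distances satisfying the strict triangle inequalities, and a periodic schedule in which one gain equals one and the others equal zero at each time, for which (1) has an exponentially stable periodic solution in $Q$ that meets no target configuration.*

*Proof.* Take the weights and gains of part 3, and divide their period into $n$ equal slots. For each slot, activate the edges one after another, edge $e$ for a time equal to the integral of $c_ek_e$ over the slot. This is the Lie–Trotter splitting of the original system [15].

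Apply the convergence of this splitting to the system together with its variational equation. As $n\to\infty$, the new period map converges to the original one in $C^1$ near the attracting fixed point, and the intermediate states converge as well. The attracting fixed point therefore persists for large $n$, and its orbit avoids the target configurations. ∎

## IV. Conclusions

Almost global convergence of triangulated formations holds for arbitrary constant gains, and each formation retains it under sufficiently small variations in time. Only for three agents can the size of these variations be chosen independently of the targets and laws. On every larger triangulated Laman graph, any such tolerance must depend on more than the graph and conditions C1 and C2.

Our examples use one very short, stiff link and a fast ripple, and we have not estimated the size of the basin they attract. It remains open how the margin depends quantitatively on the ratios of the target distances and of the weights.

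## Appendix

### A. Proof of Lemma 3

In this proof, estimates along solutions are in the supremum norm.

Fix a closed ball $B$ about $y^*$. Fix an interval $\mathcal I=[-\sigma_1,\sigma_1]$ with $K\sigma_1>1+\max|h|$, where the maximum is over all $\tau$ and all $y$ in a slightly larger ball. For small $\ell$, a solution starting at $(y_0,\sigma_0)\in B\times\mathcal I$ keeps $\sigma\in\mathcal I$ and $y=y_0+O(\ell)$ for one period. Write the period map as
$$
(y_0,\sigma_0)\mapsto\big(y_0+\ell P_\ell(y_0,\sigma_0),\ R_\ell(y_0,\sigma_0)\big).
$$
Variation of constants gives
$$
\sigma(\tau)=h(\tau,y_0)/K+O(e^{-K\tau/\ell})+o(1).
$$

The variational equations are
$$
\begin{aligned}
\delta y'&=\ell\,\big[(Y_y+\sigma Z_y+o(1))\,\delta y+(Z+o(1))\,\delta\sigma\big],\\
\ell\,\delta\sigma'&=(-K+o(1))\,\delta\sigma+(h_y+o(1))\,\delta y .
\end{aligned}
$$
Take initial data of norm at most one. The second equation bounds $\sup|\delta\sigma|$ by a constant times $1+\sup|\delta y|$. The first then gives $\delta y=\delta y_0+O(\ell)$. Variation of constants now yields
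$$
\delta\sigma(\tau)=h_y(\tau,y_0)\,\delta y_0/K+O(e^{-K\tau/\ell})+o(1).
$$
Substitute these expressions into the equations for $y$ and $\delta y$, and integrate over one period. We obtain
$$
P_\ell\to T\,\bar Y(y_0),\qquad R_\ell\to h(0,y_0)/K\qquad\text{in }C^1(B\times\mathcal I).
$$

The limit of the map $(P_\ell,\,R_\ell-\sigma_0)$ has a nondegenerate zero at $(y^*,h(0,y^*)/K)$. For small $\ell$ the period map therefore has a fixed point, which tends to this point as $\ell\to0$.

Let $J$ be the Jacobian of $\bar Y$ at $y^*$. Since $J$ is Hurwitz, there are a norm and a constant $\alpha>0$ with $\|I+\ell TJ\|\le1-3\alpha\ell$ for small $\ell$. At the fixed point, for some constant $C>0$,
$$
|\delta y(T)|\le(1-3\alpha\ell+o(\ell))|\delta y_0|+o(\ell)|\delta\sigma_0|,\qquad
|\delta\sigma(T)|\le C|\delta y_0|+o(1)|\delta\sigma_0| .
$$
In the norm $|\delta y|+(\alpha\ell/C)|\delta\sigma|$, the derivative of the period map thus has norm at most $1-\alpha\ell$ for small $\ell$. ∎

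### B. Proof of Lemma 8

Suppose the lemma fails. Then there is a sequence of shapes outside $W$ with $F\ne0$ and $|\nabla\Phi|/|F|\to0$. Pass to a subsequence along which $F/|F|$ tends to a unit vector $f$, and along which $|F|$ and all the lengths have limits in $[0,\infty]$.

We use the following identity. If $C\subset V$ and $i_0\in C$, then
$$
\sum_{i\in C}\frac{\partial\Phi}{\partial x_i}\cdot(x_i-x_{i_0})=\sum_{e\subset C}F_ed_e+r_C.\tag{16}
$$
Here $|r_C|$ is at most the diameter of $\{x_i\}_{i\in C}$ times the sum of $|F_e|$ over the edges leaving $C$. There are three cases.

*Case I: all lengths have limits in $(0,\infty)$.* A further subsequence converges in $Q$ to an equilibrium outside $W$, which must be a target configuration. There $\sum_ef_e\nabla d_e=0$. This contradicts Lemma 1, because a target configuration has no flat 3-cycle.

*Case II: Case I fails and $|F|$ stays bounded.* No length tends to zero, so the greatest length $D$ tends to infinity. Also $\nabla\Phi\to0$. Taking $C=V$ in (16) gives $\sum_eF_ed_e/D\to0$. But the bounded edges contribute $o(1)$ to this sum, the others contribute positive terms, and the longest contributes at least a positive constant. This is a contradiction.

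*Case III: $|F|\to\infty$.* Each edge with $f_e\ne0$ satisfies either $d_e\to0$ and $f_e<0$, or $d_e\to\infty$ and $f_e>0$. Let $C$ be the vertex set of a connected component of the graph formed by these edges. Let $D$ be the greatest length of an edge of that component. The agents of $C$ have diameter at most $ND$, and every edge leaving $C$ has $f_e=0$. Dividing (16) by $|F|D$ gives
$$
\sum_{e\subset C}f_e\,d_e/D\to0 .
$$
If $D\to0$, all terms are nonpositive, and one is bounded away from zero. If $D\to\infty$, the negative terms tend to zero, and one positive term is bounded away from zero. Both are contradictions. ∎
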